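\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}

\title{Chattering of the active set in state-constrained\\ optimal control of elliptic surface PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic control of the Laplace--Beltrami equation on a closed surface, with an upper bound on the state and a control operator that gains one derivative. Examples are an $H^1$ control cost and a bulk--surface system controlled by an $L^2$ flux. We prove that the active set has infinitely many components whenever the target crosses the bound transversally and the cost parameter is small. It contains a $C^{1,1/2}$ domain and a sequence of closed curves which approach this domain geometrically, with a limiting ratio $0.3194\ldots$ that depends neither on the surface nor on the data. For an arbitrary cost parameter we show that this local structure is stable, and that for generic targets the interior of the active set has no regular boundary piece at all. This carries Robbins' phenomenon from ordinary differential equations to elliptic equations, without symmetry assumptions.
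\end{abstract}

\section{Introduction}
A substance which lives on an interface, such as a surfactant on a drop or a protein on a cell membrane, is often not supplied to the interface directly. It is fed into the adjacent fluid and arrives by adsorption. Steering its surface concentration towards a target without exceeding a saturation level is a control problem with a pointwise state constraint. A basic question about the solution is where saturation occurs.

With such applications in mind, Ahmad Ali, Hinze and Kr\"oner \cite{AHK} proved finite element error estimates for a state-constrained problem on a closed surface with an abstract control operator $B$; see \cite{DH,HV} for related work. We describe the active set of their problem when $B$ gains one derivative. This covers a bulk--surface model of the kind just mentioned, and it leads to an obstacle problem of order six, in general with nonlocal terms.

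Our main result is Theorem \ref{main}. If the smooth target $y_0$ crosses the smooth bound $b$ transversally, then for every small cost parameter the active set contains a $C^{1,1/2}$ domain which is surrounded by infinitely many closed active curves. Each of these carries a line measure of the multiplier, and the ratio of the distances of consecutive curves from the domain tends to
\begin{equation}\label{lambda}
\lambda=0.3194\ldots,\qquad \lambda+\lambda^{-1}=1+\sqrt6 .
\end{equation}
Two further theorems hold for every cost parameter. The local structure persists under perturbation of the target (Theorem \ref{stable}), and for generic targets the active set is not a Lipschitz domain near any boundary point of its interior (Theorem \ref{generic}). For the scheme of \cite{AHK} it follows that the active nodes split into a number of clusters which grows at least like $|\log h|$ (Corollary \ref{fem}).

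The known structure results for elliptic state constraints mostly concern distributed $L^2$ control, where the obstacle problem has order four. The multiplier is a measure \cite{Casas} and, for smooth data, lies in $H^{-1}$ \cite{CMV}. Bergounioux and Kunisch \cite{BK} computed it under the assumption that the active set is a smooth domain or a curve. By our results such assumptions fail for an open set of data as soon as $B$ gains a derivative. The regularity of solutions of higher order obstacle problems is studied in \cite{Frehse,CF,Schild}, and the free boundary of the biharmonic problem in \cite{CF,Alek}; see also the survey \cite{DHA}. We know of no earlier regularity theorem for the free boundary in order six.

For ordinary differential equations, Robbins \cite{Robbins} discovered that a boundary arc of a third order state constraint can be preceded by infinitely many touch points in geometric progression. The one-dimensional profile of Section \ref{sec:profile}, and hence the number $\lambda$, are his. What is new here is that this profile governs the solution in two dimensions, where the touch points become unknown curves which could a priori bend, break up or merge. We follow the general scheme of improvement of flatness by compactness, as in \cite{DeSilva}, but there is no comparison principle and the blow-up limits are not homogeneous. The key fact is that all solutions of the linearized problem of degree at most six come from translating, rotating and dilating the profile.

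Section \ref{sec:problem} states the problem and Section \ref{sec:profile} recalls the profile. Section \ref{sec:local} collects local estimates. Sections \ref{sec:lin} and \ref{sec:curve} contain the two iterations, one at the boundary of the domain and one on a single curve, and Section \ref{sec:structure} combines them. The main theorem is stated and proved in Section \ref{sec:small}. Generic data are treated in Section \ref{sec:generic}.

\section{The optimization problem}\label{sec:problem}
Let $S\subset\R^3$ be a smooth, closed, connected surface, $A=-\Delta_S+1$, $U$ a Hilbert space and $B:U\to L^2(S)$ linear and bounded. For $\alpha>0$ and $y_0,b\in C^\infty(S)$ we consider
\begin{equation}\label{P}
\min\ \frac12\int_S|y-y_0|^2+\frac\alpha2\|u\|_U^2\qquad\text{subject to}\qquad Ay=Bu,\quad y\le b .
\end{equation}
Let $\Psi^j$ denote the pseudodifferential operators of order $j$ and type $(1,0)$ on $S$; see \cite{Taylor} for their standard properties. We assume throughout that $B$ is an isomorphism of $U$ onto $H^1(S)$ and that
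\begin{equation}\label{assB}
\|B^{-1}Ay\|_U^2=\langle Ly,y\rangle\quad\forall y\in H^3(S),\qquad L=L^*,\qquad L-(-\Delta_S)^3\in\Psi^5 .
\end{equation}
A positive constant in front of $(-\Delta_S)^3$ can be moved into $\alpha$.

\begin{remark}
(i) If $U=H^1(S)$ and $B$ is the embedding, then $L=A^3$.

(ii) Let $\Omega$ be the domain enclosed by $S$, $k_a,k_d>0$ and $U=L^2(S)$. Consider the bulk--surface system of \cite{ER} with a controlled flux into the bulk,
\[
-\Delta c+c=0\ \text{ in }\Omega,\qquad \partial_nc+(k_ac-k_dy)=u,\quad Ay=k_ac-k_dy\ \text{ on }S .
\]
The Dirichlet-to-Neumann map $\mathcal N$ of $-\Delta+1$ satisfies $\mathcal N-A^{1/2}\in\Psi^0$. The system reads $Ty=u$ with the elliptic operator $T=k_a^{-1}\mathcal N(A+k_d)+A$. It is coercive when tested with $(k_ac,k_dy)$, so $T:H^3(S)\to L^2(S)$ is invertible. Hence $B=AT^{-1}$ satisfies our assumption with $L=T^*T$, up to the factor $k_a^{-2}$.
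\end{remark}

We put $w=b-y$ and $f=y_0-b-\alpha Lb$.

\begin{lemma}
Problem \eqref{P} has a unique solution. It is characterized by $w\in H^3(S)$ and the existence of a measure $\mu$ with
\begin{equation}\label{KKT}
\alpha Lw+w+f=\mu,\qquad w\ge0,\qquad\mu\ge0,\qquad \int_Sw\,d\mu=0 .
\end{equation}
If $(w',\mu')$ satisfies \eqref{KKT} with $f'\in H^{-3}(S)$ in place of $f$, then $z=w-w'$ satisfies
\begin{equation}\label{mono}
\alpha\langle Lz,z\rangle+\|z\|_{L^2}^2+\int_Sw\,d\mu'+\int_Sw'\,d\mu=\langle f'-f,z\rangle .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{assB} we minimize a coercive quadratic functional over the cone $\{w\ge0\}$ in $H^3(S)$. Its derivative at the minimizer is a nonnegative distribution, hence a measure, and annihilates $w$. For \eqref{mono} subtract the equations and test with $z$.
\end{proof}

The \emph{active set} $K$, its \emph{core} $K_0$ and the \emph{junction set} $\Gamma$ are
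\[
K=\{w=0\},\qquad K_0=\overline{\operatorname{int}K},\qquad\Gamma=\partial K_0 .
\]
We write $D_\rho(x)$ for open discs, $D_\rho=D_\rho(0)$, $(F)_{x,\rho}$ for the mean of $F$ over $D_\rho(x)$, $\be=(1,0)$ and $s_\pm=\max(\pm s,0)$.

\section{The self-similar profile}\label{sec:profile}
Let $\lambda$ be given by \eqref{lambda} and $\beta_0=3/(2+5\lambda^2+2\lambda^4)$. Since $\lambda<1/3$ we have $1<\beta_0<3/2$. For $s=\lambda+(1-\lambda)t$, $0\le t\le1$, put
\begin{equation}\label{defW}
W(s)=\frac{(1-\lambda)^6}{720}\,P(t),\qquad P(t)=t^2(1-t)^2\big[\lambda^4\beta_0(1-t)+(\beta_0-1)t+t^2\big].
\end{equation}
We extend $W$ to $\R$ by $W(\lambda s)=\lambda^6W(s)$ and by $W=0$ on $(-\infty,0]$.

\begin{lemma}\label{profile}
The function $W$ is nonnegative and of class $C^{4,1}_{\rm loc}(\R)$. Its positive zeros are the points $\lambda^k$, $k\in\mathbb Z$, and $W''(\lambda^k)>0$. For some $m>0$,
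\begin{equation}\label{eqW}
W^{(6)}=1-\nu_W,\qquad \nu_W=1_{\{s<0\}}\,ds+m\sum_{k\in\mathbb Z}\lambda^k\delta_{\lambda^k}.
\end{equation}
\end{lemma}
\begin{proof}
The bracket in \eqref{defW} is positive on $[0,1]$, and $W^{(6)}=1$ on $(\lambda,1)$. The Taylor coefficients $c_j$ of $P$ at $0$ and $d_j$ at $1$ are
\[
\begin{array}{llll}
c_2=\lambda^4\beta_0,&c_3=(1-3\lambda^4)\beta_0-1,&c_4=3-(2-3\lambda^4)\beta_0,&c_5=(1-\lambda^4)\beta_0-3,\\[2pt]
d_2=\beta_0,&d_3=(3-\lambda^4)\beta_0+1,&d_4=3+(3-2\lambda^4)\beta_0,&d_5=(1-\lambda^4)\beta_0+3.
\end{array}
\]
The derivative $W^{(j)}$ is continuous at $\lambda$ if $c_j=\lambda^{6-j}d_j$. This is clear for $j=2$, and for $j=4$ it is the definition of $\beta_0$. For $j=3$ it reads $\beta_0(1-3\lambda^3-3\lambda^4+\lambda^7)=1+\lambda^3$. With $\varsigma=\lambda+\lambda^{-1}$ this becomes $(\varsigma+1)(\varsigma^2-2\varsigma-5)=0$, which holds. Since $c_5<0<d_5$, the jump of $W^{(5)}$ at $\lambda$ is negative. The rest follows by scaling; there is no mass at $0$ because $W^{(5)}(s)=O(s)$.
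\end{proof}

For a vector $e\ne0$ in a Euclidean plane we define
\[
W_e(x)=|e|^{-6}W(x\cdot e).
\]
Then $W_{\lambda e}=W_e$ and $\rho^{-6}W_e(\rho x)=W_{\rho e}(x)$. We also write $W$ for $W_\be$, and $\nu_W$ for the measure $1-\Delta^3W_\be$ on $\R^2$.

\begin{definition}
We call $p\in S$ a \emph{chattering point} if $w(\exp_p\xi)=cW_e(\xi)+o(|\xi|^6)$ for some $c>0$ and some $e=e(p)\in T_pS\setminus\{0\}$.
\end{definition}

Since $W'(s)=O(s^5)$, the exponential map may be replaced by any chart centred at $p$.

\section{Some estimates for local solutions}\label{sec:local}
A \emph{local solution} $(v,\nu,F)$ consists of a bounded continuous function $v$ on $D_1$, a finite measure $\nu$ and $F\in L^1(D_1)$ such that
\begin{equation}\label{loc}
\Delta^3v=F-\nu,\qquad v\ge0,\qquad\nu\ge0,\qquad v\nu=0\qquad\text{in }D_1 .
\end{equation}
Testing with cut-off functions bounds $\nu$ locally in terms of $\|v\|_{L^\infty}+\|F\|_{L^1}$. Measures belong to $W^{-1,p}$ for $p<2$. Hence the same quantity bounds $v$ locally in $W^{5,p}$, $p<2$, and in $C^{3,9/10}$. Note that $\nabla v=0$ on $\supp\nu$.

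We say that a local solution belongs to $\mathcal S_M$ if $\nu$ is defined on $D_2$ and, for $x\in D_1$,
\begin{equation}\label{class}
\begin{gathered}
F(x)=F_0(x)+\int_{D_2}Q(x,x')\,d\nu(x'),\qquad \|v\|_{L^\infty}+\nu(D_2)+\|F_0\|_{C^{1/2}}\le M,\\
|Q(x,x')|+|x-x'|\,|\nabla_xQ(x,x')|\le M|x-x'|^{-1}.
\end{gathered}
\end{equation}

The system \eqref{KKT} has this form in isothermal coordinates. Let the metric be $e^{2\phi}|dx|^2$ and $a=e^{6\phi}$. On a compact part of the chart we have $\Delta^3L^{-1}=-a+Q$ with $Q\in\Psi^{-1}$, and the kernel of $Q$ obeys bounds as in \eqref{class}. Thus $\Delta^3v=F-\nu$ with
\begin{equation}\label{chart}
v=\alpha w,\qquad \nu=e^{4\phi}\mu,\qquad F=a(f+w)+Q\sigma,\qquad\sigma:=\alpha Lw=\mu-f-w .
\end{equation}
If the chart is scaled to contain $\overline{D_3}$, this triple lies in $\mathcal S_M$ with $F_0=a(f+w)+Q(\sigma-\mu|_{D_2})$. By \eqref{mono}, $M$ can be chosen uniformly for fixed $\alpha,b$ and for $y_0$ bounded in $C^1(S)$.

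We will often use the growth condition
\begin{equation}\label{growth}
v\le\Lambda\rho^6\ \text{ in }D_\rho(x_0)\qquad\text{for } r_0\le\rho\le1/4 .
\end{equation}

\begin{lemma}\label{osc}
Let $(v,\nu,F)\in\mathcal S_M$ satisfy \eqref{growth} with $x_0\in D_{1/2}$. Then, with $C=C(M,\Lambda)$,
\[
\nu(D_\rho(x_0))\le C\rho^2,\qquad \rho^{-2}\|F-(F)_{x_0,\rho}\|_{L^1(D_\rho(x_0))}\le C\rho^{1/2}\qquad\text{for }r_0\le\rho\le1/4 .
\]
\end{lemma}
\begin{proof}
By \eqref{class},
\begin{equation}\label{Fbound}
\|F\|_{L^1(D_\rho(x_0))}\le C\rho^2I(\rho),\qquad I(\rho):=1+\int\frac{d\nu(x')}{\rho+|x'-x_0|}.
\end{equation}
Testing \eqref{loc} with a cut-off function gives
\begin{equation}\label{boot}
\nu(D_{\rho/4}(x_0))\le C\rho^2I(\rho).
\end{equation}
We start from $I(\rho)\le C/\rho$ and obtain successively, for all $\rho$ in our range, $\nu(D_\rho(x_0))\le C\rho$, $I(\rho)\le C|\log\rho|$, $\nu(D_\rho(x_0))\le C\rho^2|\log\rho|$ and $I(\rho)\le C$. This proves the first estimate. Splitting the integral in \eqref{class} at $|x'-x_0|=2\rho$, we bound the mean oscillation of $F$ by
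\[
C\rho^{1/2}+C\rho\int\frac{d\nu(x')}{(\rho+|x'-x_0|)^2}\le C\rho^{1/2}+C\rho|\log\rho| .\qedhere
\]
\end{proof}

\begin{lemma}\label{cacc}
Let $D'\Subset D$ be discs and $z\in H^3_{\rm loc}(D)\cap L^2(D)$. If $\int\nabla^3z:\nabla^3(\eta z)\le N$ for all $\eta\in C_c^\infty(D)$ with $0\le\eta\le1$, then $\|z\|^2_{H^3(D')}\le C(\|z\|^2_{L^2(D)}+N)$.
\end{lemma}
\begin{proof}
Take $\eta=\psi^6$ with a cut-off function $\psi$, and let $n_j=\|\psi^j\nabla^jz\|_{L^2}$. The assumption gives $n_3^2\le N+Cn_3(n_0+n_1+n_2)$. Integration by parts gives $n_j^2\le Cn_{j-1}(n_j+n_{j+1})$ for $j=1,2$. The claim follows from Young's inequality.
\end{proof}

\section{Linearization at the profile}\label{sec:lin}
Let $\ell_k=\{x_1=\lambda^k\}$ and $\kappa_k=m\lambda^k/W''(\lambda^k)=\kappa_0\lambda^{-3k}$. We say that $z\in H^3_{\rm loc}(D_1)$ solves the \emph{linearized problem} if $z=0$ on $\{W=0\}$ and
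\begin{equation}\label{lin}
\int\nabla^3z:\nabla^3\varphi+\sum_k\kappa_k\int_{\ell_k}\partial_1z\,\partial_1\varphi=0
\end{equation}
for all $\varphi\in C_c^\infty(D_1\cap\{x_1>0\})$ which vanish on the lines $\ell_k$. Put
\[
Z_5(s)=W'(s),\qquad Z_6(s)=sW'(s)-6W(s).
\]
These functions vanish on $\{W=0\}$, are not identically zero, and satisfy $Z_i(\lambda s)=\lambda^iZ_i(s)$.

\begin{lemma}\label{linear}
If $z$ solves the linearized problem and $|z|\le1$, then there are $\xi_0,\xi_1,\xi_2\in[-C,C]$ with
\[
|z(x)-(\xi_0+\xi_2x_2)Z_5(x_1)-\xi_1Z_6(x_1)|\le C|x|^7\qquad\text{for }|x|\le\lambda,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
\emph{Step 1: tangential derivatives.} A function $\zeta$ of one variable which vanishes at $\lambda^k,\lambda^{k+1},\lambda^{k+2}$ satisfies $\kappa_k|\zeta'(\lambda^k)|^2\le C\int_{\lambda^{k+2}}^{\lambda^k}|\zeta'''|^2$. So the left side of \eqref{lin} is continuous in $H^3$ on functions vanishing on $\{W=0\}$. Therefore \eqref{lin} holds for all compactly supported $\varphi\in H^3$ with this property: cut off near $x_1=0$ using Hardy's inequality, and then approximate near the finitely many remaining lines.

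For $\varphi=\eta z$ with $\eta\ge0$ the sum in \eqref{lin} is nonnegative, so Lemma \ref{cacc} applies with $N=0$. It also applies to difference quotients in $x_2$. Hence all derivatives $z_j=\partial_2^jz$ solve the linearized problem and $\|z_j\|_{H^3(D_{1/2})}\le C_j$. In particular $x_2\mapsto z(\cdot,x_2)\in H^3(-\lambda,\lambda)$ is smooth for $|x_2|\le\lambda$.

\emph{Step 2: the problem in one variable.} Let $\mathfrak a(\zeta,\varphi)=\int\zeta'''\varphi'''+\sum_k\kappa_k\zeta'(\lambda^k)\varphi'(\lambda^k)$. Call $\varphi\in H^3(\R)$ admissible if it is supported in $[0,\lambda]$ and vanishes at all $\lambda^k$. For such $\varphi$ and fixed $x_2$, \eqref{lin} gives
\begin{equation}\label{1d}
\mathfrak a(z_j,\varphi)=\int\big(3\,\partial_1^2z_{j+2}\,\varphi''-3\,\partial_1z_{j+4}\,\varphi'+z_{j+6}\,\varphi\big)\,dx_1 .
\end{equation}
By \eqref{eqW} we have $-Z_5^{(6)}=\nu_W'$ and $-Z_6^{(6)}=s\nu_W'$ on $(0,\infty)$. Moreover $Z_5'(\lambda^k)=W''(\lambda^k)$ and $Z_6'(\lambda^k)=\lambda^kW''(\lambda^k)$. It follows that $\mathfrak a(Z_5,\varphi)=\mathfrak a(Z_6,\varphi)=0$.

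Let $k\ge1$ and let $H$ be a combination of $Z_5,Z_6$ with $H'=H''=0$ at $\lambda^k$. Then $\varphi=H1_{(0,\lambda^k)}$ is admissible and $\mathfrak a(\varphi,\varphi)=\mathfrak a(H,\varphi)=0$, so the combination is trivial. Hence there are unique smooth functions $g_k,h_k$ such that $H_k=g_k(x_2)Z_5+h_k(x_2)Z_6$ has the same first and second $x_1$-derivatives as $z$ on $\ell_k$.

\emph{Step 3: iteration.} Put $E_k(\zeta)=\lambda^{5k/2}\|\zeta'''\|_{L^2(0,\lambda^k)}$. This controls the maximum of $|\zeta|$ on $[0,\lambda^k]$ if $\zeta$ vanishes for $s<0$. By scaling, $E_k(gZ_5+hZ_6)$ is comparable to $|g|\lambda^{5k}+|h|\lambda^{6k}$. Suppose that for some $\tau$
\begin{equation}\label{decay}
E_k(z_j(\cdot,x_2))\le C_j\lambda^{k\tau}\qquad\text{for all }j\ge0,\ k\ge1,\ |x_2|\le\lambda .
\end{equation}
We test \eqref{1d} with $(z_j-\partial_2^jH_k)1_{(0,\lambda^k)}$ and use Poincar\'e's inequality on the right. This yields $E_k(z_j-\partial_2^jH_k)\le C_j\lambda^{k(\tau+2)}$, and consequently
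\[
|\partial_2^j(g_{k+1}-g_k)|\le C_j\lambda^{k(\tau-3)},\qquad|\partial_2^j(h_{k+1}-h_k)|\le C_j\lambda^{k(\tau-4)} .
\]
By Step 1, \eqref{decay} holds with $\tau=5/2$. Summing the last estimates gives it with $\tau=9/2$, and then with $\tau=5$. For $\tau=5$ we find that $g_k,h_k$ converge with all derivatives to functions $g,h$, and that $|z-gZ_5-hZ_6|\le C|x_1|^7$. We take $\xi_0=g(0)$, $\xi_2=g'(0)$ and $\xi_1=h(0)$.
\end{proof}

\begin{lemma}\label{improve}
There is $C_0\ge1$, and for each $\theta\in(0,\lambda^2]$ there is $\delta>0$, such that the following holds for every local solution with $\|F-1\|_{L^1(D_1)}\le\delta\eps$, where $0<\eps\le\delta$.

(i) If $|v-W_e|\le\eps$ in $D_1$, then there are $e',x'$ with $|e'-e|\le C_0\eps|e|$, $|x'|\le C_0\eps$ and
\[
|v-W_{e'}(\cdot-x')|\le C_0\theta^7\eps\quad\text{in }D_\theta .
\]

(ii) If $v\le\eps$ in $D_1$, then $v\le\theta^7\eps$ in $D_\theta$.
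\end{lemma}
\begin{proof}
(i) We may assume $1\le|e|\le\lambda^{-1}$. After a rotation and a dilation by $|e|$ it suffices to treat $e=\be$ and $\theta\le\lambda$. Consider a sequence of local solutions with $|v_n-W|\le\eps_n\to0$ and $G_n=(F_n-1)/\eps_n\to0$ in $L^1$. It is enough to prove the conclusion along a subsequence, with an absolute constant.

The functions $z_n=(v_n-W)/\eps_n$ satisfy
\begin{equation}\label{zn}
-\Delta^3z_n=\eps_n^{-1}(\nu_n-\nu_W)-G_n .
\end{equation}
In particular $\nu_n\to\nu_W$ in distributions, hence locally weakly as measures. Testing with $\eta z_n$ and using $v_n\nu_n=W\nu_W=0$ gives
\[
\int\nabla^3z_n:\nabla^3(\eta z_n)+\eps_n^{-2}\int\eta W\,d\nu_n+\eps_n^{-1}\int\eta|z_n|\,d\nu_W=-\int\eta G_nz_n .
\]
By Lemma \ref{cacc} a subsequence converges to some $z$, weakly in $H^3_{\rm loc}$ and strongly in $C^1_{\rm loc}$. The same identity then shows that $z=0$ on $\supp\nu_W=\{W=0\}$.

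Let $\varphi$ be a smooth test function for \eqref{lin}. Since $W'$ has simple zeros at the points $\lambda^k$, there is $X\in C_c(D_1\cap\{x_1>0\})$ with $\varphi=XW'$ near the lines $\ell_k$. For large $n$, the part of $\supp\nu_n$ which meets the supports of $\varphi$ and $X$ is close to these lines. On it $\partial_1v_n=0$, that is, $W'=-\eps_n\partial_1z_n$. Hence
\[
\eps_n^{-1}\int\varphi\,d(\nu_n-\nu_W)=-\int X\partial_1z_n\,d\nu_n\longrightarrow-\int X\partial_1z\,d\nu_W=-\sum_k\kappa_k\int_{\ell_k}\partial_1z\,\partial_1\varphi .
\]
So $z$ solves the linearized problem. With $\xi_i$ from Lemma \ref{linear} put $e'=\be+\eps_n(\xi_1,\xi_2)$ and $x'=-\eps_n\xi_0\be$. Then
\[
W_{e'}(x-x')=W+\eps_n\big((\xi_0+\xi_2x_2)Z_5+\xi_1Z_6\big)+O(\eps_n^2),
\]
and the conclusion holds for large $n$.

(ii) We replace $W$ by $0$ and $\nu_W$ by Lebesgue measure. The same argument gives $z=0$.
\end{proof}

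\begin{lemma}\label{iterate}
For $M,\Lambda\ge1$ there are $\bar\eps,C>0$ with the following property. Let $(v,\nu,F)\in\mathcal S_M$ satisfy \eqref{growth} with $x_0\in D_{1/4}$ and $0<r_0\le\eps^4$, where $\eps\le\bar\eps$.

(i) Suppose that $|v-c_0W_{e_0}(\cdot-x_0)|\le\eps r_0^6$ in $D_{r_0}(x_0)$, where $\Lambda^{-1}\le c_0\le\Lambda$. Then there are $p\in x_0+\R e_0$, $c$ and $e$ with $|p-x_0|/r_0+|c-c_0|+|e-e_0|/|e_0|\le C\eps$ such that, for $\rho\le r_0/2$,
\begin{equation}\label{expansion}
\rho^{-6}\|v-cW_e(\cdot-p)\|_{L^\infty(D_\rho(p))}+\rho^{-2}\|F-c\|_{L^1(D_\rho(p))}\le C\eps(\rho/r_0)^{1/2}.
\end{equation}

(ii) If $v\le\eps r_0^6$ in $D_{r_0}(x_0)$ and $(F)_{x_0,r_0}\ge\Lambda^{-1}$, then $v(x_0)=0$.
\end{lemma}
\begin{proof}
(i) The disc $D_{r_0}(x_0)$ contains a disc of comparable radius on which $W_{e_0}(\cdot-x_0)\ge r_0^6/C$, and there $\nu=0$. Testing the equation for $v-c_0W_{e_0}(\cdot-x_0)$ on this disc and using Lemma \ref{osc}, we get $|(F)_{x_0,r_0}-c_0|\le C\eps$. After multiplying $\eps$ by a constant we may thus assume $c_0=(F)_{x_0,r_0}$.

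Fix $\theta$ with $2\theta\le\lambda^2$ and $C_0(2\theta)^7\le\frac12\theta^{13/2}$. Put $r_j=\theta^jr_0$, $\eps_j=\theta^{j/2}\eps$ and $p_0=x_0$. We construct $p_j\in x_0+\R e_0$ and $e_j$ such that, with $c_j=(F)_{p_j,r_j}$,
\begin{gather}
|v-c_jW_{e_j}(\cdot-p_j)|\le\eps_jr_j^6\quad\text{in }D_{r_j}(p_j),\label{ind1}\\
|p_j-p_{j-1}|/r_{j-1}+|e_j-e_{j-1}|/|e_0|+|c_j-c_{j-1}|\le C\eps_{j-1}\qquad(j\ge1).\label{ind2}
\end{gather}
Assume this up to the index $j$. For small $\bar\eps$ the parameters stay close to $c_0,e_0$, and $p_j\in D_{r_i/2}(p_i)$ for $i\le j$. So \eqref{growth} holds at $p_j$ down to the radius $r_j$, with a constant independent of $j$. Lemma \ref{osc} gives
\begin{equation}\label{ind3}
r_j^{-2}\|F-c_j\|_{L^1(D_{r_j}(p_j))}\le Cr_j^{1/2}\le C\eps\,\eps_j .
\end{equation}
Therefore Lemma \ref{improve}(i), with $2\theta$ in place of $\theta$, applies to $v(p_j+r_j\,\cdot)/(c_jr_j^6)$. It provides $e_{j+1}$ and $p_{j+1}$. As $W_{e_{j+1}}$ is invariant under translations orthogonal to $e_{j+1}$, we can take $p_{j+1}$ on $x_0+\R e_0$. On $D_{r_{j+1}}(p_{j+1})\subset D_{2\theta r_j}(p_j)$ we obtain $|v-c_jW_{e_{j+1}}(\cdot-p_{j+1})|\le\frac12\eps_{j+1}r_{j+1}^6$. By \eqref{ind3}, $|c_{j+1}-c_j|\le C\eps\eps_j$. This proves \eqref{ind1} and \eqref{ind2} for $j+1$. The limits $p,c,e$ of the three sequences satisfy \eqref{expansion}.

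(ii) The same induction with $p_j=x_0$ and Lemma \ref{improve}(ii) gives $v\le\eps_jr_j^6$ in $D_{r_j}(x_0)$ for all $j$.
\end{proof}

Part (ii) is a local form of the compact support property of higher order problems, for which see \cite{Bernis}.

\section{Contact along a curve}\label{sec:curve}
If $v$ is close to $W$ near a line $\ell_k$, then its zeros there lie on the curve $\{\partial_1v=0\}$. The next lemma shows that they fill this curve.

\begin{lemma}\label{layer}
For $M\ge1$ there is $\bar\rho>0$ with the following property. Let $(v,\nu,F)$ be a local solution and $\Sigma=\{x_1=g(x_2)\}$ a graph through $0$ with $\supp\nu\subset\Sigma$ and $\partial_1v=0$ on $\Sigma$. Assume
\begin{equation}\label{layerass}
\|v\|_{C^2}+\|g\|_{C^{2,9/10}}\le M,\qquad\|F\|_{L^1(D_\rho)}\le M\rho^2\Big(1+\int_{D_1}\frac{d\nu}{\rho+|x|}\Big)\quad\text{for }\rho\le1 .
\end{equation}
Let $\bn$ be a unit normal of $\Sigma$ at $0$ and $\Xi(x)=(x\cdot\bn)_+^5/120$. Suppose that there are $\rho_0\le\bar\rho$, $m_0\in[M^{-1},M]$ and a polynomial $\Pi_0$ of degree at most five with coefficients bounded by $M$ such that
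\[
|v-\Pi_0+m_0\Xi|\le\rho_0^{21/4}\ \text{ in }D_{\rho_0},\qquad\nu(D_\rho)\le M\rho\ \text{ for }\rho_0\le\rho\le1 .
\]
Then $v(0)=0$, and $\nu(D_\rho)/(2\rho)$ has a limit in $[m_0/2,2m_0]$ as $\rho\to0$.
\end{lemma}
\begin{proof}
For a suitable $\theta=\theta(M)$ and $\rho_j=\theta^j\rho_0$ we construct numbers $m_j$ and polynomials $\Pi_j$ of degree at most five with
\begin{equation}\label{layerind}
|v-\Pi_j+m_j\Xi|\le\rho_j^{21/4},\qquad|\Pi_{j+1}-\Pi_j|+\rho_j^5|m_{j+1}-m_j|\le C\rho_j^{21/4}\qquad\text{in }D_{\rho_j}.
\end{equation}
Suppose they have been found up to the index $j$. For small $\bar\rho$ we have $m_j\in[m_0/2,2m_0]$, and the coefficients of $\Pi_j$ are bounded by $2M$. Testing \eqref{loc} at the previous scales and using $\|F\|_{L^1(D_\rho)}\le C\rho$, we find $\nu(D_\rho)\le C\rho$ for $\rho\ge\rho_j$. Then \eqref{layerass} gives $\|F\|_{L^1(D_{\rho_j})}\le C\rho_j^2|\log\rho_j|$.

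We prove the inductive step by compactness, so we consider a sequence of such situations with $\rho=\rho_j\to0$ and with convergent $m_j$ and $\bn$. Put $\eps=\rho^{1/4}$, $\ell=\bn^\perp$, $\tilde\nu(E)=\nu(\rho E)/\rho$ and $z(x)=\rho^{-21/4}(v-\Pi_j+m_j\Xi)(\rho x)$. Then $|z|\le1$ in $D_1$ and
\begin{equation}\label{layereq}
-\eps\Delta^3z=\tilde\nu-m_j\mathcal H^1|_\ell-G,\qquad\|G\|_{L^1(D_1)}=O(\rho|\log\rho|).
\end{equation}
So $\eps z$ is bounded in $C^1(D_{7/8})$, and $\tilde\nu-m_j\mathcal H^1|_\ell\to0$ weakly. The support of $\tilde\nu$ lies within $O(\rho)$ of $\ell$.

The function $H(t)=\rho^{-5}v(g(\rho t),\rho t)$ is nonnegative, and $H(x_2)=0$ on $\supp\tilde\nu$. Since $\partial_1v=0$ on $\Sigma$, replacing $g$ by its quadratic Taylor polynomial changes $H$ only by $O(\rho^{-5}\rho^{29/5})$. After this replacement $\Pi_j$ contributes a polynomial $\pi(t)$ of degree at most five, up to $O(\rho)$, and $\Xi$ contributes $O(\rho^5)$. Hence
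\begin{equation}\label{gap}
H(x_2)=\pi(x_2)+\eps z(x)+O(\rho^{4/5})\qquad\text{for }x\in(\ell\cup\supp\tilde\nu)\cap D_{3/4}.
\end{equation}
The error is $o(\eps^2)$. By the weak convergence, $\supp\tilde\nu\cap D_{1/2}$ contains six points with uniformly separated second coordinates. At these $|\pi|\le2\eps$, so $|\pi|\le C(M)\eps$ on $[-1,1]$.

Thus $\hat z=z+\pi(x_2)/\eps$ is bounded by $C(M)$ and also satisfies \eqref{layereq}. By \eqref{gap}, $\hat z=o(\eps)$ on $\supp\tilde\nu$ and $\hat z\ge-o(\eps)$ on $\ell$, within $D_{3/4}$. Testing with $\eta\hat z$, where $\eta\in C_c^\infty(D_{3/4})$ and $0\le\eta\le1$, gives
\[
\int\nabla^3\hat z:\nabla^3(\eta\hat z)+\frac{m_j}{\eps}\int_\ell\eta|\hat z|\le o(1).
\]
By Lemma \ref{cacc} a subsequence converges, weakly in $H^3_{\rm loc}$ and locally uniformly, to a function $z_\infty$ which vanishes on $\ell$. If a test function $\varphi$ vanishes on $\ell$, then $\int\varphi\,d\tilde\nu=O(\rho)=o(\eps)$. Therefore $\int\nabla^3z_\infty:\nabla^3\varphi=0$ for all $\varphi$ vanishing on the limit line.

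The odd part of $z_\infty$ with respect to $\ell$ is thus triharmonic. The even part solves, on a half-disc, the coercive problem for $\Delta^3$ with the essential conditions $z=\partial_\bn z=0$ and the natural condition $\partial_\bn^3z=0$ on $\ell$. It is smooth up to $\ell$, and in its Taylor polynomial of degree five the only term that is odd in $x\cdot\bn$ is a multiple of $(x\cdot\bn)^5$. Consequently $|z_\infty-\Pi'+m'\Xi|\le C_1|x|^6$ in $D_{1/2}$, where $\Pi'$ has degree at most five and $\Pi',m',C_1$ are bounded in terms of $M$. We choose $\theta\le1/2$ with $2C_1\theta^6\le\theta^{21/4}$ and obtain the inductive step.

Finally let $j\to\infty$. By \eqref{gap} and the bound for $\pi$ we have $v(0)=\rho_j^5H(0)\to0$. By \eqref{layereq} the rescaled measures converge to $(\lim m_j)\,\mathcal H^1|_\ell$, which gives the density.
\end{proof}

\section{The active set near a chattering point}\label{sec:structure}
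\begin{proposition}\label{structure}
Let the assumptions of Lemma \ref{iterate}(i) hold with $x_0=0$, $e_0=|e_0|\be$, $\lambda\le|e_0|\le1$, and let $\eps$ be small in terms of $M$ and $\Lambda$. Put $I=[-r_0/20,r_0/20]$. Then there are $\gamma\in C^{1,1/2}(I)$ and $c,e\in C^{1/2}(I)$ with $|\gamma|/r_0+|\gamma'|+|c-c_0|+|e-e_0|\le C\eps$ and the following properties.

(i) With $p(t)=(\gamma(t),t)$ we have $v(p(t)+x)=c(t)W_{e(t)}(x)+O(|x|^{13/2})$, uniformly in $t\in I$.

(ii) In $I\times I$ we have $v=0$ for $x_1\le\gamma(x_2)$, and $\partial_1^2v>0$ at all other zeros of $v$.

(iii) There are $\gamma_k\in C^2(I)$, $k\ge k_0$, decreasing in $k$, with $\lambda^{-k}(\gamma_k-\gamma)\to(e\cdot\be)^{-1}$ uniformly, whose graphs are exactly the zero set of $v$ in $\{\gamma(x_2)<x_1\le\gamma_{k_0}(x_2)\}$. On the graph of $\gamma_k$, the measure $\nu$ has a density between $C^{-1}\lambda^k$ and $C\lambda^k$ with respect to arc length.
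\end{proposition}
\begin{proof}
(i) We apply Lemma \ref{iterate}(i) at each point $(0,t)$, $t\in I$, with radius $r_0/2$. This defines $p(t)$, $c(t)$ and $e(t)$, and \eqref{expansion} holds for $\rho\le r_0/4$.

For $(c,e)$ and $(c',e')$ close to $(c_0,e_0)$ and $|x'|\le1$ we claim that
\begin{equation}\label{inj}
|c-c'|+|e-e'|+|x'\cdot e'|\le C\|cW_e-c'W_{e'}(\cdot-x')\|_{L^\infty(D_1)} .
\end{equation}
If the right side vanishes, then comparing zero sets gives $x'\cdot e'=0$ and $e=e'$, and hence $c=c'$. Up to a change of coordinates, the derivatives of the profile with respect to the four parameters are $W,Z_5,x_2Z_5,Z_6$. These are linearly independent, by their homogeneities and because $W'(\lambda)=0\ne Z_6'(\lambda)$. So \eqref{inj} follows by compactness.

Let $\rho=|p(t)-p(t')|$. Comparing the two expansions on $D_\rho(p(t))\subset D_{2\rho}(p(t'))$ and rescaling \eqref{inj}, we get
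\[
|c(t)-c(t')|+|e(t)-e(t')|+\rho^{-1}|(p(t)-p(t'))\cdot e(t')|\le C\eps(\rho/r_0)^{1/2}.
\]
It follows that $\rho\le2|t-t'|$, that $c,e\in C^{1/2}$, and that the graph of $\gamma$ is differentiable with normal $e(t)$. This proves (i).

(ii) Let $0<s\le r_0/8$ and $x=p(t)-s\be$. The profile centred at $p(t)$ vanishes on $D_{s/2}(x)$. By \eqref{expansion}, $v\le C\eps s^6$ on this disc and $(F)_{x,s/2}\ge c_0/2$, and \eqref{growth} holds at $x$ down to the radius $s/2$. Lemma \ref{iterate}(ii) gives $v(x)=0$.

Now let $x=p(t)+s\be$ be a zero. By \eqref{expansion} and the local $C^3$ bound, $s^{-6}v(p(t)+s\,\cdot)$ is close to $c(t)W_{se(t)}$ in $C^2(D_{3/2})$. So this profile is small at $\be$. Since the positive zeros of $W$ are nondegenerate, $\partial_1^2v(x)>0$.

(iii) As $k\to\infty$, the functions $v_{t,k}=\lambda^{-6k}v(p(t)+\lambda^k\,\cdot)$ are locally bounded in $C^{3,9/10}$ and converge to $c(t)W_{e(t)}$ in $C^3_{\rm loc}(\R^2)$, uniformly in $t$. Let $s(t)=(e(t)\cdot\be)^{-1}$. On the segment $[\lambda^{1/2}s(t),\lambda^{-1/2}s(t)]\times\{0\}$ the limit has the single, nondegenerate zero $s(t)\be$. For large $k$, therefore, $\partial_1v_{t,k}$ has exactly one zero on the segment near $s(t)\be$, and $v_{t,k}>0$ on the rest of the segment. Let $(\gamma_k(t),t)$ be the corresponding point before rescaling. Then $\gamma_k\in C^2$ by the implicit function theorem, and the stated convergence holds.

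Translate this point to $0$ and dilate $v_{t,k}$ by a fixed factor, so that $D_2$ meets only one zero line of the limit. In $D_1$ the limit is then $\Pi_0-m_0\Xi+O(|x|^6)$ with $C^{-1}\le m_0\le C$, by \eqref{eqW}. The zeros of the rescaled function lie on the graph on which its $x_1$-derivative vanishes. This graph is bounded in $C^{2,9/10}$ and converges in $C^1$ to the line. The bound for $F$ in \eqref{layerass} follows from \eqref{Fbound}, because $\nu(D_\rho(p(t)))\le C\rho^2$ for all $\rho$. Thus for a fixed small $\rho_0$ and all large $k$ the assumptions of Lemma \ref{layer} hold. It gives $v(\gamma_k(t),t)=0$ and the bounds for the density at each point of the graph.
\end{proof}

\begin{theorem}\label{stable}
Let $\alpha>0$ be arbitrary and let $p$ be a chattering point of \eqref{P}.

(i) Near $p$ the junction set $\Gamma$ is a $C^{1,1/2}$ curve of chattering points. In suitable coordinates $K$ is given near $p$ by
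\[
\{x_1\le\gamma(x_2)\}\ \cup\ \bigcup_{k\ge k_0}\{x_1=\gamma_k(x_2)\},
\]
where $\gamma_k\in C^2$ and $\lambda^{-k}(\gamma_k-\gamma)$ converges uniformly to a positive function. On the $k$-th curve $\mu$ has a line density comparable to $\lambda^k$.

(ii) There is a neighbourhood of $p$ in which the junction set is a nonempty curve of chattering points for every smooth target sufficiently close to $y_0$ in $C^1(S)$.
\end{theorem}
\begin{proof}
In a suitably rotated isothermal chart centred at $p$, the triple \eqref{chart} lies in some $\mathcal S_M$ and $v=c_0W_{e_0}+o(|x|^6)$, with $e_0$ as in Proposition \ref{structure}. So \eqref{growth} holds for all $r_0$ with one constant $\Lambda$. We choose first $\eps$ and then $r_0$ small and obtain (i) from the proposition. By \eqref{mono}, $v$ depends continuously on $y_0$ in the maximum norm. For nearby targets the assumptions of the proposition therefore hold with the same $r_0$ and with $2\Lambda,2\eps$. This gives (ii).
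\end{proof}

\section{The active set for small cost parameter}\label{sec:small}
For small $\alpha$ the solution has a transition layer of width $\alpha^{1/6}$ along $\{y_0=b\}$. Its cross section will be the minimizer $\omega$ of
\[
\mathcal E(\omega)=\int_\R|\omega'''|^2+(\omega-s_+)^2+2s_-\omega\ ds,\qquad\omega\in H^3_{\rm loc}(\R),\quad\omega\ge0 .
\]
The function $s_++(2-|s|)_+^3/24$ has energy $\frac14+\frac4{63}+\frac2{15}$. So a unique minimizer exists by convexity, and $\mathcal E(\omega)<1$. It satisfies
\begin{equation}\label{eqomega}
\omega^{(6)}=\omega-s-\mu_\omega,\qquad\mu_\omega\ge0,\qquad\omega\mu_\omega=0,
\end{equation}
and in particular $\omega\in C^4$.

\begin{lemma}\label{omega}
We have $\omega>0$ on $[0,\infty)$, and $\omega-s$ decays exponentially with all derivatives as $s\to\infty$. There is $s_*<0$ such that $\omega=0$ on $(-\infty,s_*]$ and $\omega''>0$ at all other zeros of $\omega$. Moreover
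\[
\omega(s_*+x_1)=c_*W_{e_*}(x)+o(|x|^6)
\]
for some $c_*>0$ and $e_*=|e_*|\be$ with $\lambda\le|e_*|\le1$.
\end{lemma}
\begin{proof}
\emph{Step 1: no zeros in $[0,\infty)$.} Let $\zeta=\omega-s\in H^3(0,\infty)$. For $s_1\ge0$, integration by parts gives
\[
\int_{s_1}^\infty|\zeta'''|^2+\zeta^2=\int_{s_1}^\infty(\zeta'''+2\zeta''+2\zeta'+\zeta)^2+\Big[2\big(\zeta''+\zeta'+\tfrac12\zeta\big)^2+|\zeta'|^2+2\zeta\zeta'+\tfrac32\zeta^2\Big](s_1).
\]
If $\omega(s_1)=0$, then $\zeta(s_1)\le0$ and $\zeta'(s_1)=-1$, so $\mathcal E(\omega)\ge1$, which is false. Hence $\zeta^{(6)}=\zeta$ on $(0,\infty)$, and $\zeta$ decays exponentially.

\emph{Step 2: the point $s_*$.} Since $\omega\in H^3(-\infty,0)$, it tends to $0$ at $-\infty$. For $s_0\le-3$ the functions $v(x)=\omega(s_0+x_1)/|s_0|$ define local solutions in a fixed class $\mathcal S_M$, with $Q=0$ and $F\ge1/2$. Lemma \ref{iterate}(ii) gives $\omega(s_0)=0$ for large $|s_0|$. Thus $s_*=\inf\{\omega>0\}$ is finite and negative. If $\omega=\omega''=0$ at some $s_1\in(s_*,0)$, then $\omega1_{(s_1,\infty)}$ is admissible and has smaller energy, which is impossible.

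\emph{Step 3: zeros accumulate at $s_*$ from the right.} Suppose not. The derivatives of $\omega$ up to order four vanish at $s_*$, and $\omega^{(5)}(s_*+)\ge0$ because $\omega\ge0$. As long as $\omega>0$ and $s<0$ we have $\omega^{(6)}>0$, so $\omega$ increases. By Step 1 there is then no zero at all in $(s_*,\infty)$. So $\zeta$ is a decaying solution of $\zeta^{(6)}=\zeta$ on this interval, that is, $\zeta'''+2\zeta''+2\zeta'+\zeta=0$. Differentiating this equation and evaluating it at $s_*$ gives $-1=0$.

\emph{Step 4: blow-up.} The function $v(x)=\omega(s_*+x_1)$ defines an element of some $\mathcal S_M$ with $F(0)=|s_*|$. Since $\omega^{(6)}$ is bounded above near $s_*$, we have $\omega(s_*+t)\le Ct^6$. Also
\begin{equation}\label{nondeg}
\max_{0\le t\le\rho}\omega(s_*+t)\ge C^{-1}\rho^6\qquad\text{for small }\rho,
\end{equation}
since otherwise Lemma \ref{iterate}(ii) would give $\omega=0$ on $(s_*,s_*+\rho/2)$.

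Take zeros $s_*+t_n$ with $t_n\downarrow0$. A subsequence of $\omega(s_*+t_nt)/(|s_*|t_n^6)$ converges in $C^3_{\rm loc}(\R)$ to a function $\bar\omega$. It solves the one-dimensional version of \eqref{loc} with $F=1$ and a measure $\bar\nu$, and it vanishes for $t\le0$ and at $t=1$. Define $\tau\ge0$ by $\tau^4W''(1)=\bar\omega''(1)$. Let $\hat\omega(t)=\tau^6W(1+(t-1)/\tau)$, or $\hat\omega=0$ if $\tau=0$. This is another solution with $F=1$, with a measure $\hat\nu$. The function $z=(\bar\omega-\hat\omega)1_{(-\infty,1)}$ lies in $H^3(\R)$ and has compact support, and
\[
\int|z'''|^2=\int z\,d(\bar\nu-\hat\nu)\le0 .
\]
So $\bar\omega=\hat\omega$ on $(-\infty,1]$. By \eqref{nondeg} the support of $\bar\omega$ begins at $0$, so $\tau=1$ and $\bar\omega=W$ there. Hence Proposition \ref{structure} applies to $v$ with $r_0=t_n$ for large $n$. By its parts (i), (ii) and the definition of $s_*$ we have $\gamma=0$, and (i) is the asserted expansion.
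\end{proof}

We can now state the main result. A closed curve means a compact one-dimensional submanifold without boundary, not necessarily connected.

\begin{theorem}\label{main}
Assume that $\Gamma_0=\{y_0=b\}$ is nonempty and that $\nabla(y_0-b)\ne0$ on $\Gamma_0$. Then there is $\alpha_0>0$ such that the solution of \eqref{P} has the following properties for every $\alpha\in(0,\alpha_0)$.

(i) The junction set $\Gamma$ is a nonempty closed $C^{1,1/2}$ curve, and all its points are chattering points. It lies in $\{y_0>b\}$, at distance $(|s_*|+o(1))\,\alpha^{1/6}$ from $\Gamma_0$ as $\alpha\to0$.

(ii) In a neighbourhood of $K_0$, the active set is the disjoint union of $K_0$ and closed $C^2$ curves $\Sigma_k$, $k\ge k_0$, and
\[
\frac{\dist(p,\Sigma_{k+1})}{\dist(p,\Sigma_k)}\longrightarrow\lambda\qquad\text{as }k\to\infty,\ \text{uniformly in }p\in\Gamma .
\]
The active set has infinitely many connected components.

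(iii) In this neighbourhood $\mu$ is the sum of a bounded function on $K_0$ and of line measures on the curves $\Sigma_k$ whose densities are comparable to $\lambda^k$.
\end{theorem}
\begin{proof}
\emph{Step 1: an approximate solution.} Let $r=\alpha^{1/6}$. We write $b-y_0=\beta d$ with smooth functions $\beta>0$ and $d$, where $d$ is a signed distance to $\Gamma_0$ in a tubular neighbourhood. Put
\[
G=r\,\omega(d/r),\qquad w^*=\beta G,\qquad\mu^*=r\beta\,\mu_\omega(d/r),
\]
where $\mu_\omega$ is pulled back as a distribution. For small $r$ this makes sense, since $\mu_\omega$ is smooth outside a bounded interval. By \eqref{eqomega} the pair $(w^*,\mu^*)$ satisfies \eqref{KKT} with
\[
f^*=-\beta d-r^6\big(Lw^*+\beta r^{-5}\omega^{(6)}(d/r)\big).
\]
By \eqref{assB}, $Lw^*+\beta\Delta_S^3G$ is a fixed operator of order five applied to $G$. In the tube the same is true of $\Delta_S^3G-r^{-5}\omega^{(6)}(d/r)$, and away from $\Gamma_0$ this difference is bounded by Lemma \ref{omega}. Since $\|G\|_{H^2}\le Cr^{-1/2}$ and $f=-\beta d-r^6Lb$, we get $\|f-f^*\|_{H^{-3}}\le Cr^{11/2}$. For $z=w-w^*$, \eqref{mono} and the Gagliardo--Nirenberg inequality give
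\begin{equation}\label{close}
\|z\|_{H^3}\le Cr^{-1/2},\quad\|z\|_{L^2}\le Cr^{5/2},\quad\|z\|_{L^\infty}\le Cr^{3/2},\quad\|\nabla z\|_{L^\infty}\le Cr^{1/2}.
\end{equation}
From the two equations we then obtain
\begin{equation}\label{closemu}
|\langle\mu-\mu^*,\varphi\rangle|\le Cr^{11/2}\|\varphi\|_{H^3}+Cr^{3/2}\|\varphi\|_{L^1}.
\end{equation}

\emph{Step 2: rescaling.} Let $p\in S$ and $N=r+|d(p)|$. We use an isothermal chart centred at $p$ which is isometric at $p$, with $\nabla d(p)=\be$ if $p$ lies in the tube. Such charts can be taken from a finite atlas by similarities, so all bounds are uniform in $p$. With \eqref{chart} we put
\[
\tilde v(x)=w(rx)/N,\qquad\tilde F(x)=F(rx)/N,\qquad\tilde\nu(E)=\nu(rE)/(Nr^2).
\]
We claim that this triple lies in $\mathcal S_M$ with $M$ independent of $p$ and $r$.

By \eqref{close}, and by \eqref{closemu} applied to cut-off functions, for $\rho\ge r$ we have $|f|+w\le C(N+\rho)$ on the geodesic disc of radius $\rho$ about $p$, and $\mu$ and $|\sigma|$ give this disc a mass of at most $C\rho^2(N+\rho)$. This bounds $\tilde v$ and $\tilde\nu(D_2)$. The rescaled kernel satisfies the bounds in \eqref{class} with an extra factor $r$. The remainder $\tilde F_0$ has three parts:
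\begin{itemize}
\item The part coming from $a(f+w)$ has a bounded gradient, by \eqref{close}.
\item The part coming from $Q((f+w)1_{D_{2r}})$ is $O(r)$ in $C^{1/2}$.
\item The part coming from $Q(\sigma|_{S\setminus D_{2r}})$ has a gradient bounded by
\[
C\frac rN\int_{S\setminus D_{2r}}\frac{d|\sigma|}{\dist(\cdot,p)^2}\le C\frac rN\big(N|\log r|+1\big)\le C .
\]
\end{itemize}
So the H\"older seminorm of $\tilde F_0$ is bounded. Testing the equation with one fixed function bounds its maximum, and the claim follows.

\emph{Step 3: proof of (i).} Take $\alpha_n\to0$ and points $p_n\to\bar p$ with $d(p_n)/r_n\to\bar s\in[-\infty,\infty]$. If $\bar s$ is finite, then by \eqref{close}
\[
\tilde v_n\longrightarrow\frac{\beta(\bar p)}{1+|\bar s|}\,\omega(\bar s+x_1)
\]
uniformly, and hence in $C^2_{\rm loc}(D_1)$. We distinguish three cases.

If $\bar s>s_*$, then $w(p_n)>0$ or $\nabla^2w(p_n)\ne0$ for large $n$, by Lemma \ref{omega}; for $\bar s=\infty$ use \eqref{close}. So $p_n\notin K_0$.

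If $\bar s<s_*$, then $\tilde v_n\to0$ uniformly near $0$, also when $\bar s=-\infty$. There $\mu^*=\beta|d|$. By \eqref{closemu}, $\tilde F_n=\tilde\nu_n+\Delta^3\tilde v_n$ converges in distributions near $0$ to a positive continuous function. As $\tilde F_n$ is bounded in $L^{3/2}$, its means over discs converge as well. Lemma \ref{iterate}(ii) gives $p_n\in K$ for large $n$.

If $\bar s=s_*$, then by Lemma \ref{omega}, for every small $\eps$ there is $r_0$ such that Proposition \ref{structure} applies to $\tilde v_n$ with $e_0=e_*$ for all large $n$.

The first two cases show that for every $\delta>0$ and all small $\alpha$
\[
\{d<(s_*-\delta)r\}\subset K_0\subset\{d<(s_*+\delta)r\}.
\]
So $\Gamma$ is nonempty and located as claimed. Any sequence $p_n\in\Gamma$ thus falls under the third case, and by Proposition \ref{structure}(ii) the point $p_n$ lies on the graph of $\gamma$. This proves (i). It also shows that the vectors $e(p)$ can be chosen with $r|e(p)|\to|e_*|$, uniformly in $p\in\Gamma$.

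\emph{Step 4: proof of (ii) and (iii).} Fix $\alpha$ so small that $\lambda^{1/10}\le r|e(p)|/|e_*|\le\lambda^{-1/10}$ on $\Gamma$. We cover $\Gamma$ by finitely many neighbourhoods as in Theorem \ref{stable}. Near $p\in\Gamma$ the active curves lie at the distances $(1+o(1))\lambda^k/|e(p)|$ from $K_0$. Let $\varrho=|e_*|\dist(\cdot,K_0)/r$. By Proposition \ref{structure}(i), for large $k$,
\begin{equation}\label{band}
w\ge C^{-1}\lambda^{6k}\quad\text{on }N_k:=\{\lambda^{k+2/3}\le\varrho\le\lambda^{k+1/3}\}.
\end{equation}
The set $\Sigma_k=K\cap\{\lambda^{k+1/2}\le\varrho\le\lambda^{k-1/2}\}$ is therefore open and closed in $K$, and in each of our neighbourhoods it is exactly one of the graphs. This proves (ii) and the statement on the line densities. Finally $w\le C\dist(\cdot,K_0)^6$. By Lemma \ref{osc}, every disc of radius $\rho$ centred in $K_0$ has $\mu$-measure at most $C\rho^2$, which completes (iii).
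\end{proof}

The phenomenon is visible in the finite element method of \cite[Section 6]{AHK}. There the state equation is discretized by linear elements on a quasi-uniform triangulation with nodes $x_j\in S$, and the bound is imposed at the nodes. We regard discrete functions as lifted to $S$. Let $G_h$ be the discrete solution operator, and let $u_h$, $y_h$ and $\mu_h=\sum_j\mu_j\delta_{x_j}$ be the discrete control, state and multiplier. By \cite[Lemmas 4.1 and 6.2, Theorem 7.1]{AHK},
\begin{equation}\label{ahk}
\|(A^{-1}-G_h)g\|_{L^\infty}\le Ch\|g\|_{L^2},\qquad\mu_h(S)\le C,\qquad\|u-u_h\|_U\le Ch^{1/2}.
\end{equation}

\begin{corollary}\label{fem}
In the situation of Theorem \ref{main} fix $\alpha<\alpha_0$. There are $k_1$ and $c>0$ such that for $k_1\le k\le c|\log h|$ no node in the band $N_k$ is active, while some node between $N_{k-1}$ and $N_k$ is active and has a positive multiplier.
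\end{corollary}
\begin{proof}
By \eqref{ahk}, $\|y-y_h\|_{L^\infty}\le Ch^{1/2}$, so the first claim follows from \eqref{band}. Write $\varphi\in H^3(S)$ as $A^{-1}Bu'$. Then $\alpha(u,u')_U+\int_S(y-y_0)\varphi+\langle\mu,\varphi\rangle=0$, and the discrete solution satisfies the same identity on the polyhedral surface with $G_hBu'$ in place of $\varphi$. The area elements differ by $O(h^2)$. Hence \eqref{ahk} gives $|\langle\mu-\mu_h,\varphi\rangle|\le Ch^{1/2}\|\varphi\|_{H^3}$. Let $\varphi$ be a cut-off function for a disc of radius comparable to $\lambda^k$, centred on $\Sigma_k$ and lying between the two bands. Then $\langle\mu_h,\varphi\rangle\ge C^{-1}\lambda^{2k}-Ch^{1/2}\lambda^{-2k}>0$.
\end{proof}

\section{The active set for generic data}\label{sec:generic}
We now fix an arbitrary $\alpha>0$ and use the notation \eqref{chart}, with $q=\Delta^2v$. Let $K^*$ be the set of points all of whose neighbourhoods meet $K$ in a set of positive area. It is closed, $K_0\subset K^*\subset K$, and $K\setminus K^*$ is a null set. The first lemma uses circular means in the manner of \cite{CF}.

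\begin{lemma}\label{ac}
The measure $\mu$ has a bounded density on $K^*$. Hence its singular part is $\mu_s=\mu|_{K\setminus K^*}$.
\end{lemma}
\begin{proof}
The derivatives of $v\in W^{5,3/2}_{\rm loc}$ vanish almost everywhere on $K$. So almost every $x_0\in K$ satisfies $v(x_0)=\Delta v(x_0)=0$, is a Lebesgue point of $q$ with value $0$, and has $(|F|+\nu)(D_\rho(x_0))=O(\rho^2)$. Denote circular means about $x_0$ by a bar. Then $\bar q\le q_1-q_2$ with the nondecreasing functions
\[
q_1(\rho)=\frac1{2\pi}\int_{D_\rho(x_0)}\log\frac\rho{|x-x_0|}\,|F|\,dx,\qquad q_2(\rho)=\frac1{2\pi}\int_{D_\rho(x_0)}\log\frac\rho{|x-x_0|}\,d\nu .
\]
We recover $\bar v$ from $\bar q$ by applying twice the positive operator $\varphi\mapsto\int_0^\rho t\log(\rho/t)\varphi(t)\,dt$. Therefore
\begin{equation}\label{mean}
0\le\bar v(\rho)\le C\rho^4q_1(\rho)-C^{-1}\rho^4q_2(\rho/2).
\end{equation}
By \eqref{class}, $q_1(\rho)\le C\rho^2I(\rho)$, so \eqref{boot} holds. The proof of Lemma \ref{osc} gives $\nu(D_\rho(x_0))\le C\rho^2$ with $C$ independent of $x_0$. Such points are dense in $K^*$, so the estimate holds on all of $K^*$.
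\end{proof}

We need a consequence of the regularity theory for the no-sign obstacle problem, see \cite[Theorem 2]{ALS} and, for constant $F$, \cite{CKS}:

\smallskip
\noindent(NS) \emph{Let $F$ be positive and H\"older continuous near $\bar x$, let $\Delta q=F1_{\{q\ne0\}}$, and put $Z=\{q=|\nabla q|=0\}$. If $\bar x\in\partial Z$ and $Z$ has positive lower Lebesgue density at $\bar x$, then $\partial Z$ is a $C^1$ graph near $\bar x$.}

\begin{lemma}\label{dichotomy}
Let $\mu$ have a bounded density in a coordinate disc $D$ which meets $\partial K^*$. Then $q\nu=0$ in $D$, and there is $\bar x\in D\cap\partial K^*$ for which one of the following holds.

(a) Near $\bar x$ we have $q\ge0$, and $K=\supp\mu$ is one closed side of a $C^1$ curve through $\bar x$.

(b) The density of $\mu$ is smooth near $\bar x$ and vanishes at $\bar x$ to infinite order.
\end{lemma}
\begin{proof}
Fix $p>2$. If $\mu\in W^{j,p}_{\rm loc}(D)$, then $v\in W^{j+6,p}_{\rm loc}(D)$ and $F\in W^{j+1,p}_{\rm loc}(D)\subset C^j(D)$. This applies with $j=0$. As $\Delta^3v=0$ almost everywhere on $K$, we have in $D$
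\[
\nu=F1_{K^*},\qquad\Delta q=F1_{D\setminus K^*},\qquad q=|\nabla q|=0\ \text{ and }\ F\ge0\ \text{ on }K^* .
\]
If $F\in W^{j+1,p}_{\rm loc}$ vanishes on $\partial K^*$ with its derivatives up to order $j$, then $F1_{K^*}\in W^{j+1,p}_{\rm loc}$, and $F$ gains a derivative. If this continues indefinitely we are in case (b). Otherwise there is $l\ge0$ such that $F\in C^l$, all derivatives of order less than $l$ vanish on $\partial K^*\cap D$, and $\nabla^lF(\bar x)\ne0$ at some $\bar x\in\partial K^*\cap D$.

We first arrange that $K^*$ is one closed side of a $C^1$ curve near $\bar x$. For $l\ge1$, the implicit function theorem shows that $\partial K^*$ lies in such a curve, and exactly one side belongs to $K^*$ because $\bar x\in\partial K^*$. For $l=0$ we have $F>0$ near $\bar x$, so the sets $K^*\subset Z\subset\{q=0\}$ differ only by null sets there. We move $\bar x$ to a nearby point of $\partial K^*$ of positive lower density. If interior points of $K^*$ accumulate at $\bar x$, we take a point touched by a disc in $K^*$; otherwise we take a Lebesgue density point of $K^*$. Then (NS) applies.

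Let $\bn$ be the outer normal of $K^*$ at $\bar x$. The Taylor polynomial of $F$ of degree $l$ at $\bar x$ is $c(x\cdot\bn)^l$ with $c\ne0$. In particular $F\ne0$ off the curve near $\bar x$, so $\supp\mu=K^*$ there. Let $x_n\to\bar x$ with $x_n\notin K^*$, let $p_n$ be a nearest point of $K^*$, and $\rho_n=|x_n-p_n|$. By \eqref{mean}, the nonnegative functions $v_n=\rho_n^{-l-6}v(p_n+\rho_n\,\cdot)$ are bounded in $L^1_{\rm loc}$. Moreover $\Delta^3v_n\to c(x\cdot\bn)^l1_{\{x\cdot\bn>0\}}$ in $L^p_{\rm loc}$. So a subsequence converges in $C^5_{\rm loc}$. The limit vanishes on a half-plane, and by the analyticity of triharmonic functions it equals $c'(x\cdot\bn)_+^{l+6}$ with $c'\ne0$. Since $v_n\ge0$ we have $c'>0$. As $(x_n-p_n)/\rho_n\to\bn$, we get $v(x_n)>0$ and $q(x_n)>0$ for large $n$. This proves (a).
\end{proof}

\begin{theorem}\label{generic}
Let $\alpha>0$ and $b\in C^\infty(S)$. For all $y_0$ in a dense $G_\delta$ subset of $C^\infty(S)$ we have $\Gamma\subset\supp\mu_s$. Every junction point is then a limit of active points outside $K_0$. In particular $K$ is not a closed Lipschitz domain near any junction point.
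\end{theorem}
\begin{proof}
The last two assertions follow from the first and Lemma \ref{ac}. We use $f$ instead of $y_0$ as the parameter. For discs $D'\subset D$ with rational centres and radii in a finite atlas, and $N\in\mathbb N$, let
\[
\mathcal F(D,D',N)=\{f\in C^\infty(S):\ \mu\le N\text{ in }D,\ \ w=0\text{ in }D',\ \ w\not\equiv0\text{ in }D\}.
\]
By Lemma \ref{ac} these sets cover all $f$ with $\Gamma\not\subset\supp\mu_s$. By \eqref{mono} each is the intersection of a closed and an open set, so it is nowhere dense unless it has interior points. In view of Baire's theorem it suffices to derive a contradiction from the assumption that $\mathcal F(D,D',N)$ contains a nonempty open set $\mathcal O$.

\emph{Step 1: case (b) of Lemma \ref{dichotomy} does not occur in $D$ for $f\in\mathcal O$.} Suppose it does. For cut-off functions $\chi_\rho$ of radius $\rho$ about $\bar x$ we have $\chi_\rho\mu\to0$ in $C^\infty$. Let $E=(\alpha L+1)^{-1}\delta_{\bar x}$. This function is of class $C^3$ and smooth away from $\bar x$. Let $E_1$ be its affine Taylor polynomial at $\bar x$ and
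\[
w_1=\eta\,(E-E_1+C|x-\bar x|^2)\ge0,
\]
where $\eta$ is a cut-off function at $\bar x$ supported in $\{\chi_\rho=1\}$. Then $w_1-E$ is smooth. The pair $(w+tw_1,\,(1-\chi_\rho)\mu+t\delta_{\bar x})$ therefore solves \eqref{KKT} with smooth data. These data lie in $\mathcal O$ if first $\rho$ and then $t>0$ are small. But the multiplier has an atom in $D$, a contradiction.

\emph{Step 2: an improved stability estimate.} By Step 1, every $f\in\mathcal O$ lies in one of the countably many locally closed sets $\mathcal F(D_1,D_1',N)\cap\{q\ge0\text{ in }D_1\}$ with $D_1\subset D$; here and below $D_1$ denotes such a disc. By Baire's theorem one of them contains a nonempty open subset of $\mathcal O$. Fix $f$ in this subset, and let $\bar x\in D_1$ be as in case (a) of Lemma \ref{dichotomy}.

Let $g\in C^\infty(S)$. For small $t>0$ let $v_t,q_t,\nu_t$ belong to $f+tg$, and put $z=(v_t-v)/t$ and $\zeta=\Delta^2z$. By \eqref{mono}, $\|z\|_{H^3(S)}\le C\|g\|_{H^{-3}}$. By \eqref{chart},
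\[
\Delta\zeta=ag+Rz-(\nu_t-\nu)/t\qquad\text{with a fixed }R\in\Psi^5 .
\]
In $D_1$ we have $q,q_t\ge0$ and $q\nu=q_t\nu_t=0$, so $\zeta(\nu_t-\nu)\le0$. Let $\psi\in C_c^\infty(D_1)$ equal $1$ near $\bar x$. We test with $\psi^4\zeta$ and use that commutators of $R$ with smooth functions have order four. This gives
\[
\|\psi^2z\|_{H^5}\le C\big(\|g\|_{H^{-1}}+\|\psi z\|_{H^4}+\|z\|_{H^3}\big).
\]
Integration by parts gives $\|\psi z\|_{H^4}^2\le C(\|\psi^2z\|_{H^5}+\|z\|_{H^3})\|z\|_{H^3}$. Together these yield
\begin{equation}\label{better}
\|\psi^2z\|_{H^5}\le C\|g\|_{H^{-1}},\qquad\|\psi z\|_{H^4}+\|z\|_{H^3}\le C\|g\|_{H^{-1}}^{1/2}\|g\|_{H^{-3}}^{1/2},
\end{equation}
with $C$ independent of $g$ and $t$.

We pass to a weak limit along a sequence $t\to0$ and keep the notation $z,\zeta$. Then \eqref{better} persists, and $\Delta\zeta=ag+Rz$ outside $K$. By \eqref{mono}, $\int v_t\,d\mu=O(t^2)$, so $z=0$ on $\supp\mu$. Hence near $\bar x$ the function $\zeta\in H^1$ vanishes on $K$.

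\emph{Step 3: the contradiction.} In a small neighbourhood of $\bar x$ choose $H\in H^1$ which vanishes on $K$ and is positive and harmonic outside $K$, for instance a Green's function. Let $\eta$ be a cut-off function at $\bar x$, supported in this neighbourhood and in the interior of $\{\psi=1\}$. Both $\eta H$ and $\eta\zeta$ have zero trace on the curve $\partial K$. Therefore
\[
\int ag\,\eta H=\int\zeta\,(2\nabla\eta\cdot\nabla H+H\Delta\eta)-\langle Rz,\eta H\rangle .
\]
By \eqref{better} the right side is at most $C\|g\|_{H^{-1}}^{1/2}\|g\|_{H^{-3}}^{1/2}$ in absolute value, for all smooth $g$. Choosing $g$ in dyadic spectral blocks of $\Delta_S$, we conclude that $\eta H\in H^s$ for all $s<2$.

Near $\bar x$ the distribution $\Delta H$ thus belongs to $H^{-1/4}$ and is supported on a $C^1$ curve. Test functions vanishing near such a curve are dense in $H^{1/4}$, so $\Delta H=0$ near $\bar x$. This is impossible, because $H$ vanishes on one side of the curve and is positive on the other.
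\end{proof}

\begin{remark}
For general $\alpha$ we have not classified all junction points: Theorem \ref{generic} excludes regular ones, but does not assert that the others are chattering points. Control constraints, and control operators of an order other than that in \eqref{assB}, are not covered by our results.
\end{remark}

\end{document}
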